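# An exponential bandwidth threshold for the mixing coefficients of a sieve bootstrap in time series

Claude

*Autonomous unpublished manuscript*

We study the smoothed sieve bootstrap for a causal AR($\infty$) process with $\sum j|\phi_j|<\infty$, whose i.i.d. innovations have four moments and a density of bounded variation. The fitted order satisfies $p\to\infty$ and $p=O(n^{1/13})$. The residuals are smoothed with a regular, light-tailed kernel and a bandwidth $h=o(1/p)$.

We show that the bootstrap reproduces the strong-mixing coefficients of every such process, uniformly in the lag, if and only if $\log(1/h)=o(n)$. If $\log(1/h)/n\to\infty$, each bootstrap coefficient tends to its largest possible value $1/4$. When $\log(1/h)=o(n)$ and $h\le n^{-1-c}$, each bootstrap coefficient of absolute regularity tends to one, so the threshold cannot be reached through total variation bounds.

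*Keywords:* absolute regularity; AR($\infty$); bandwidth; empirical characteristic function; lower bound; smooth bootstrap; strong-mixing; Yule–Walker estimator

## 1. Introduction

The sieve bootstrap of Kreiss (1992) and Bühlmann (1997) fits an autoregression of growing order and drives it with resampled residuals. It is designed for stationary processes of the form

$$
\sum_{j=0}^\infty\phi_j(X_{t-j}-\mu_X)=\varepsilon_t,\qquad X_t-\mu_X=\sum_{j=0}^\infty\psi_j\varepsilon_{t-j},\qquad \phi_0=\psi_0=1, \tag{1.1}
$$

with i.i.d. innovations $\varepsilon_t$. When the innovation density is regular and the coefficients decay fast enough, such processes are strong-mixing and even absolutely regular (Gorodetskii 1977; Pham and Tran 1985). With discrete innovations, strong mixing can fail (Andrews 1984).

Bickel and Bühlmann (1999) asked whether the bootstrap process inherits a classical mixing property with uniform bounds. They smoothed the residuals with a bandwidth $h$, but their bound on the strong-mixing coefficients carries a factor $h^{-1}$. They therefore introduced the weaker notion of $\nu$-mixing, which they established for bandwidths of larger order than $n^{-1/2}$. They left strong mixing open, and suggested that their condition linking $h$ to the order might come from the proof. Doukhan and Neumann (2008, Remark 3) also record the strong-mixing question as unresolved, and work instead with covariances of Lipschitz functions. For a nonparametric autoregressive bootstrap with an estimated innovation density, Franke *et al.* (2002) prove absolute regularity by coupling.

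We determine how far the smoothing can be reduced. Under the assumptions of Section 3.1, the governing quantity is

$$
\lambda_n=n^{-1}\log(1/h).
$$

The bootstrap and true strong-mixing coefficients differ by at most order $\lambda_n^{1/2}$, plus a remainder that tends to zero. For white noise, the order $\lambda_n^{1/2}$ is exact whenever $\lambda_n\to0$ and this term dominates the remainder. Thus $h=\exp(-n^{0.99})$ is enough for uniform strong mixing, and $h=\exp(-n^{1.01})$ is not.

At such bandwidths the bootstrap innovations are practically discrete. Mixing survives because of estimation error. The last fitted coefficient has size at least about $n^{-1/2}$, even when its true value is zero, and this is much larger than the spacing $n^{-1}$ of the residuals. The oldest observation in the recursion therefore acts as a second smoothing kernel.

The condition $\lambda_n\to0$ parallels the theorem of Csörgő and Totik (1983), by which the empirical characteristic function of an i.i.d. sample is uniformly consistent on $[-T_n,T_n]$ if $\log T_n=o(n)$, and in general on no longer intervals. Our lower bounds rest on the same almost periodicity. The upper bound must control all events of an autoregression of growing order whose coefficients and residuals are dependent. Related uses of $L^2$ contraction at high frequencies occur in the study of self-similar measures; see Lindenstrauss and Varjú (2016).

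## 2. The resampling scheme and an example

Given $X_1,\dots,X_n$, a non-random order $p=p(n)$ and a non-random bandwidth $h=h(n)\ge0$, the scheme of Bickel and Bühlmann (1999) has three steps.

(1) Compute the Yule–Walker coefficients $\hat a=(\hat a_1,\dots,\hat a_p)$ from $\hat\gamma_j=n^{-1}\sum_{t=1}^{n-j}(X_t-\bar X)(X_{t+j}-\bar X)$. With $\hat a_0=1$, form the $N=n-p$ residuals $\sum_{j=0}^p\hat a_j(X_{t-j}-\bar X)$, $p<t\le n$.

(2) Obtain i.i.d. variables $\varepsilon_t^*$ by drawing a residual uniformly, adding an independent variable $h\xi_t$, where $\xi_t$ has density $K$, and centring.

(3) Let $\{X_t^*\}_{t\in\mathbb Z}$ be the stationary solution of $\sum_{j=0}^p\hat a_j(X^*_{t-j}-\bar X)=\varepsilon_t^*$.

The case $h=0$, for which $\lambda_n=\infty$, is the unsmoothed bootstrap. For $k\ge1$ let

$$
\alpha(k)=\sup\{|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|:\ A\in\sigma(X_t;t\le0),\ B\in\sigma(X_t;t\ge k)\}\le\tfrac14 .
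$$

Let $\beta(k)\in[0,1]$ be the total variation distance between the joint law of $\{X_t\}_{t\le0}$ and $\{X_t\}_{t\ge k}$ and the product of their laws. The corresponding coefficients of $\{X_t^*\}$, given the data, are $\alpha^*(k)$ and $\beta^*(k)$. 'With high probability' means with probability tending to one.

The following special case illustrates the results.

**Corollary 2.1.** *Let $\{X_t\}$ be a causal and invertible ARMA process whose i.i.d. innovations have four moments and a density of bounded variation. Let $K$ be Gaussian, $p\asymp\log n$ and $h=\exp(-n^\gamma)$.*

(i) *If $0<\gamma<1$, then $\sup_k|\alpha^*(k)-\alpha(k)|\to0$ in probability. For some $C<\infty$ and $\rho<1$, with high probability $\alpha^*(k)\le C\rho^k$ for all $k$. However, $\beta^*(k)\to1$ in probability for every $k$.*

(ii) *If $\gamma>1$, then $\alpha^*(k)\to1/4$ in probability for every $k$.*

This is immediate from Theorems 3.1–3.3 and Corollary 3.2.

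## 3. Mixing coefficients of the bootstrap process

### 3.1. Assumptions

- **(B1)** Model (1.1) holds, $\Phi(z)=\sum\phi_jz^j\neq0$ for $|z|\le1$, and $\sum j|\phi_j|<\infty$.
- **(B2)** $E\varepsilon_t=0$, $E\varepsilon_t^4<\infty$, and $\varepsilon_t$ has a density $f$ with $\int|f(x+c)-f(x)|dx\le V|c|$ for all $c$.
- **(B3)** $p\to\infty$ and $p=O(n^{1/13})$.
- **(B4)** $K$ is a density with $\int|K(x+c)-K(x)|dx\le V|c|$ for all $c$ and $\int e^{|x|}K(x)dx<\infty$. Moreover, $ph\to0$.

Assumption (B2) is (A2) of Bickel and Bühlmann (1999) with four moments. Assumption (B3) covers their logarithmic orders (A3'), and covers their (A3) when the decay exponent of the coefficients is at least $15/2$. We have not optimized the exponent $1/13$. Assumption (B4) asks for lighter kernel tails than theirs, but puts no lower bound on $h$.

By Wiener's lemma, $\sum j|\psi_j|<\infty$. We put

$$
\tau_p=\sum_{j>p}j(|\phi_j|+|\psi_j|),\qquad r_n=n^{-1/24}(p\log n)^{1/2}+ph+\tau_p ,
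$$

so that $r_n\to0$. Constants $C,c>0$ never depend on $n$ or $k$.

### 3.2. Upper and lower bounds for strong mixing

**Theorem 3.1.** *Assume (B1)–(B4) and $\lambda_n\to0$. Then*

$$
\sup_{k\ge1}|\alpha^*(k)-\alpha(k)|=O_P(\lambda_n^{1/2}+r_n).
$$

*Moreover, let $\delta_n=\lambda_n^{1/2}+n^{-1/24}(p\log n)^{1/2}$. There is $L=O(p\log n)$ such that, with high probability, $\alpha^*(k)\le(C\delta_n)^{\lfloor k/L\rfloor}$ for all $k$.*

**Theorem 3.2.** *Assume (B1)–(B4). The following hold with high probability.*

(i) *If $\lambda_n\ge n^{-1/2}$, then $\alpha^*(1)\ge c\min(1,\lambda_n)^{1/2}$, where $c$ is an absolute constant.*

(ii) *For all $k\ge1$,*

$$
\alpha^*(k)\ge\tfrac14-Ck\exp\{-\lambda_n/(320k)\}.
$$

*In particular, if $h=0$ then $\alpha^*(k)=1/4$ for all $k$.*

White noise has $\alpha(1)=0$. Applying Theorem 3.2(i) along subsequences gives the following consequence.

**Corollary 3.1.** *Let $p$, $K$ and $h$ satisfy (B3) and (B4). Then $\sup_k|\alpha^*(k)-\alpha(k)|\to0$ in probability for every process satisfying (B1) and (B2) if and only if*

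$$
\log(1/h)=o(n).
$$

*For i.i.d. data satisfying (B2), if $\lambda_n\to0$ and $r_n=O(\lambda_n^{1/2})$, the supremum has exact order $\lambda_n^{1/2}$ in probability.*

**Remark 3.1.** Call the bootstrap *uniformly strong-mixing* if $\lim_k\limsup_n\mathbb P[\alpha^*(k)>\epsilon]=0$ for all $\epsilon>0$. Under (B1)–(B4), this holds for every process if $\lambda_n\to0$, and fails for every process if $\limsup\lambda_n=\infty$. We do not decide this weaker property when $0<\limsup\lambda_n<\infty$.

The next result is a strong-mixing counterpart of Theorem 3.4 in Bickel and Bühlmann (1999).

**Corollary 3.2.** *Assume (B1)–(B4), that $\phi_j$ decays exponentially, that $p\asymp\log n$, and that $\exp(-n^{1-c})\le h\le n^{-c}$ for some $c>0$. Then there is $\rho<1$ such that, with high probability, $\alpha^*(k)\le C\rho^k$ for all $k$.*

### 3.3. Absolute regularity

For absolute regularity, with slowly growing orders, the transition occurs at bandwidths of about $1/n$.

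**Theorem 3.3.** *Assume (B1)–(B4) and $\lambda_n\to0$, and let $0<c<1$.*

(i) *If $h\le n^{-1-c}$, then $\beta^*(\lfloor cp/2\rfloor)\to1$ in probability.*

(ii) *If $h\ge n^{-1+c}$ and $p=o(n^{c/4})$, then $\sup_k|\beta^*(k)-\beta(k)|\to0$ in probability.*

The proofs are in Section 5.

## 4. A comparison inequality for autoregressions

This section involves no data. Let $a_0=1$ and suppose that $\Phi_a(z)=\sum_{j=0}^pa_jz^j$ has no zeros in $|z|\le1$, that $\sum_{j=0}^p|a_j|\le A$, and that $0<|a_p|\le1$. Let $\mu$ and $q$ be probability densities, which we identify with their laws. Assume that $q$ has a finite mean and that, for some $\ell>0$,

$$
|\log q(y)-\log q(y')|\le|y-y'|/\ell. \tag{4.1}
$$

Consider the autoregressions with coefficients $a$ and innovation laws $\mu$ and $q$. Let $P$ and $Q$ be the respective transition operators of the state $S_t=(X_{t-p+1},\dots,X_t)$. Let $\pi$ be the stationary law of $Q$, and write $\|\cdot\|$ for the norm, or operator norm, in complex $L^2(\pi)$.

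Put $b=\ell|a_p|$ and divide $\mathbb R$ into *bins* $B=[ib,(i+1)b)$, $i\in\mathbb Z$. Define

$$
\chi^2(s)=\sum_B\frac1{q(B)}\Big|\int_Be^{isy}(\mu-q)(dy)\Big|^2,\qquad
\theta^2=\sup_s\chi^2(s),\qquad \eta^2=\int\frac{b\,\chi^2(s)}{1+b^2s^2}\,ds .
$$

**Proposition 4.1.** *There is a constant $C$, depending only on $A$, such that if $L\ge1$ and $\delta=\theta+\eta L^{1/2}\le1/C$, then*

$$
\max_{j\le L}\|P^j-Q^j\|\le C\delta .
$$

The laws $\mu$ and $q$ may be nearly mutually singular. It is essential that $\theta$ is multiplied by no power of $p$ or $L$.

**Proof.** We start in one dimension. Let $G\in L^2(\mathbb R)$ be supported in an interval of length $b$ containing $v_0$. We claim that

$$
\int\frac{|G\star(\mu-q)(y)|^2}{q(y-v_0)}\,dy\le Cb\int|\hat G(s)|^2\chi^2(s)\,ds, \tag{4.2}
$$

where $\hat G(s)=\int e^{isy}G(y)dy$. By translation we may take $v_0=0$. Let $\sigma_B$ be the restriction of $\mu-q$ to $B$. Almost every point lies in the supports of at most two of the functions $G\star\sigma_B$. On the support of $G\star\sigma_B$, (4.1) gives $q\ge e^{-2}q(B)/b$. The left side of (4.2) is thus at most $2e^2b\sum_B\int|G\star\sigma_B|^2/q(B)$, and Plancherel's theorem proves the claim.

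Write a state as $(u,\mathbf z)$, where $u$ is the oldest coordinate. The next state is $(\mathbf z,\varepsilon+v)$, where $v=v(u,\mathbf z)$ is linear with coefficient $-a_p$ on $u$. The stationary density is

$$
\pi(x_1,\dots,x_p)=E\prod_{t=1}^pq\Big(\sum_{j=0}^pa_jx_{t-j}\Big), \tag{4.3}
$$

the expectation being over a stationary $(x_{1-p},\dots,x_0)$. Hence $\log\pi$ is Lipschitz in $u$ with constant $A/\ell$.

Fix $\mathbf z$ and a cell $I=[i\ell,(i+1)\ell)$. Let $\varrho$ be the conditional density of $u$ given $\mathbf z$ and $u\in I$. Its supremum and its total variation are at most $C/\ell$. For bounded $g$, put $D=P-Q$ and $\mathcal V=Q|g|^2-|Qg|^2$.

For $F\in L^2(\varrho)$, let $G$ be the density of the image of $F\varrho$ under $u\mapsto v(u,\mathbf z)$. It is supported in an interval of length $b$, and $b\int|G|^2\le C\int|F|^2\varrho$. If $F=1$, integration by parts also gives $|\hat G(s)|^2\le C/(1+b^2s^2)$. Since $G\star(\mu-q)$ has integral zero, for every $u_0\in I$,

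$$
\int F\,Dg\,\varrho\,du=\int\{g(\mathbf z,y)-Qg(u_0,\mathbf z)\}\,G\star(\mu-q)(y)\,dy .
$$

Apply the Cauchy–Schwarz inequality and (4.2) with $v_0=v(u_0,\mathbf z)$, and average over $u_0$. Taking first the supremum over $F$ of unit norm, and then $F=1$, we obtain

$$
\int|Dg|^2\varrho\le C\theta^2\int\mathcal V\varrho,\qquad\Big|\int Dg\,\varrho\Big|^2\le C\eta^2\int\mathcal V\varrho .
$$

By (4.1) and Jensen's inequality, we also have $|Qg(u,\mathbf z)-Qg(u_0,\mathbf z)|^2\le e\mathcal V(u_0,\mathbf z)$ for $u,u_0\in I$.

Let $\Pi$ be conditional expectation under $\pi$ given $\mathbf z$ and the cell of $u$. Put $\mathcal E=\int\mathcal V\,d\pi=\|g\|^2-\|Qg\|^2$. Integrating the three bounds gives

$$
\|Dg\|^2\le C\theta^2\mathcal E,\qquad\|\Pi Dg\|^2\le C\eta^2\mathcal E,\qquad\|Qg-\Pi Qg\|^2\le C\mathcal E .
$$

These extend to all $g\in L^2(\pi)$. Since $\langle Qg,Dg\rangle=\langle Qg,\Pi Dg\rangle+\langle Qg-\Pi Qg,Dg\rangle$, for complex $\zeta$ we get

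$$
\|(Q+\zeta D)g\|^2\le\|g\|^2-\mathcal E+C|\zeta|\eta\|g\|\mathcal E^{1/2}+C(|\zeta|\theta+|\zeta|^2\theta^2)\mathcal E .
$$

If $|\zeta|\theta\le c$ with $c$ small, the last term is at most $\mathcal E/2$. Maximizing over $\mathcal E$ then gives $\|Q+\zeta D\|^2\le1+C|\zeta|^2\eta^2$.

Consequently, for small $c$ and $j\le L$, we have $\|(Q+\zeta D)^j\|\le2$ on the disc $|\zeta|\le c/\delta$. The operator polynomial $(Q+\zeta D)^j-Q^j$ vanishes at zero and has norm at most 3 on this disc. Schwarz's lemma at $\zeta=1$ yields $\|P^j-Q^j\|\le3\delta/c$. □

## 5. Proofs

We first show that the last Yule–Walker coefficient is not too small, and that sufficiently strong probability bounds for fixed coefficients remain valid at $\hat a$. We then construct a smooth density $q$ to which Proposition 4.1 applies, with $\theta$ of order about $\lambda_n^{1/2}$. The lower bounds use frequencies at which the residuals are partly or almost fully aligned.

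Throughout, (B1)–(B4) hold, $n$ is large and, without loss of generality, $\mu_X=0$. We take right-continuous versions of $f$ and $K$, whose total variations and suprema are at most $V$. We write $\|\cdot\|_1$ for the $\ell^1$ norm of a sequence and for the variation norm of a signed measure. Put

$$
\mathcal F_t=\sigma(X_s;s\le t),\qquad m=n-p-1,\qquad x_n=p(\log n)^2 .
$$

Let $a^{(p)}$ be the theoretical Yule–Walker coefficients of order $p$. Baxter's inequality states that if the covariances are absolutely summable and the spectral density is positive, then $\sum_{j\le p}|a_j^{(p)}-\phi_j|\le C\sum_{j>p}|\phi_j|$ for large $p$ (Baxter 1962; Kreiss *et al.* 2011, Lemma 2.2). Define

$$
\mathcal A=\{a\in\mathbb R^p:\ \|a-a^{(p)}\|_1\le n^{-1/3},\ |a_p|\ge n^{-1/2}/\log n\}.
$$

For $a\in\mathcal A$, set $a_0=1$, $a_j=0$ for $j>p$, and $1/\Phi_a(z)=\sum\tilde\psi_jz^j$. Uniformly over $\mathcal A$,

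$$
\|a-\phi\|_1+\|\tilde\psi-\psi\|_1\le Cr_n/p,\qquad|a_p|\le1,\qquad|\tilde\psi_j|\le C(1+1/p)^{-j}. \tag{5.1}
$$

The first two bounds follow from Baxter's inequality and a Neumann series in the convolution algebra $\ell^1$. They give $\sum j|a_j|\le C$, so $\Phi_a'$ is bounded on $|z|\le1+1/p$. Hence $|\Phi_a|\ge c$ there, and Cauchy's estimate gives the third bound.

**Lemma 5.1.** *With high probability, $\hat a\in\mathcal A$.*

**Proof.** We use the familiar linearization of long autoregressions; compare Berk (1974). For linear processes $U_t=\sum u_j\varepsilon_{t-j}$ and $W_t=\sum w_j\varepsilon_{t-j}$, Minkowski's inequality gives

$$
\operatorname{var}\Big(\sum_{t=1}^nU_tW_t\Big)\le Cn\|u\|_1^2\|w\|_1^2. \tag{5.2}
$$

Let $\mathbf X_t=(X_{t-1},\dots,X_{t-p})'$ have covariance matrix $\Gamma$, whose inverse is bounded in operator norm. Let $U_t=\sum_{j=0}^pa_j^{(p)}X_{t-j}$, so that $EU_t\mathbf X_t=0$.

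For $0\le i,j\le p$, the difference $\hat\gamma_{|i-j|}-n^{-1}\sum_{t=1}^nX_{t-i}X_{t-j}$ has $L^2$ norm $O(p/n)$. By (5.2), the sample version of $\Gamma$ is within $O_P(pn^{-1/2})$ of $\Gamma$ in operator norm, and $n^{-1}\sum U_t\mathbf X_t$ has Euclidean norm $O_P((p/n)^{1/2})$. Therefore, in Euclidean norm,

$$
\hat a-a^{(p)}=-\Gamma^{-1}n^{-1}\sum_{t=1}^nU_t\mathbf X_t+O_P(p^{3/2}/n).
$$

In particular, $\|\hat a-a^{(p)}\|_1=O_P(pn^{-1/2})=o_P(n^{-1/3})$.

The last coordinate of $\Gamma^{-1}\mathbf X_t$ is $W_t=\sigma_{p-1}^{-2}\sum_{j=0}^{p-1}a_j^{(p-1)}X_{t-p+j}$, where $\sigma^2_{p-1}\to E\varepsilon_0^2$ is the prediction error variance of order $p-1$. By (5.2) and Baxter's inequality, we may replace $U_t$ by $\varepsilon_t$ to get

$$
n^{1/2}(\hat a_p-a_p^{(p)})=-n^{-1/2}\sum_{t=1}^n\varepsilon_tW_t+o_P(1).
$$

The summands are martingale differences with bounded fourth moments. By (5.2), their average conditional variance tends to one in probability. The limit law is thus standard normal. Since it is continuous, $\mathbb P[n^{1/2}|\hat a_p|<1/\log n]\to0$, whatever the values of $a_p^{(p)}$. □

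A union bound over a fine net of coefficient vectors would require $p\log(1/h)=o(n)$ and miss the threshold. The next lemma avoids this loss. Its principle is that of the max-information bounds of Dwork *et al.* (2015).

**Lemma 5.2.** *Let $E(a)\in\mathcal F_m$, $a\in\mathcal A$, be a jointly measurable family of events with $\mathbb P[E(a)]\le e^{-x_n}$. Then, with high probability, $\hat a\in\mathcal A$ and $E(\hat a)$ does not occur.*

**Proof.** The estimate $\hat a$ is a function of $Y=n^3(\hat\gamma_0,\dots,\hat\gamma_p)$, whose coordinates are quadratic forms in the data with integer coefficients. Let $J$ be the Jacobian determinant of $Y$ with respect to $(X_{n-p},\dots,X_n)$. It is an integer polynomial in $X_1,\dots,X_n$ of degree at most $p+1$. It is not identically zero: if $X_{n-p}=1$, $X_{p+1}=-1$ and all other observations vanish, the Jacobian matrix is $n^2\operatorname{diag}(2,1,\dots,1)$.

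Every non-zero integer polynomial $J$ in the data, of degree at most $d$, satisfies

$$
\mathbb P[|J|<u^d]\le2dVu,\qquad0<u\le1 .
$$

Indeed, a monic polynomial of degree $d'$ in one variable has modulus below $u^{d'}$ on a set of measure at most $2d'u$, and $X_t$ has conditional density at most $V$ given $\mathcal F_{t-1}$. Apply this to the last variable occurring in $J$, and use induction for its leading coefficient. Thus, with high probability, $|J|\ge n^{-p-1}$. Also, with high probability, $Y\in[-n^4,n^4]^{p+1}$.

Given $\mathcal F_m$, the last $p+1$ observations have density at most $V^{p+1}$. By Bézout's theorem, a value of $Y$ has at most $2^{p+1}$ preimages with $J\ne0$. So the conditional law of $Y$, restricted to $\{|J|\ge n^{-p-1}\}$, has density at most $(2Vn)^{p+1}$. By Fubini's theorem and Lemma 5.1, the probability of failure is at most $o(1)+(4Vn^5)^{p+1}e^{-x_n}\to0$. □

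### 5.1. The residuals at fine scales

For $a\in\mathcal A$ and $p<t\le n$, write $e_t=\sum_{j=0}^pa_jX_{t-j}=\varepsilon_t+d_t$, where $d_t$ is $\mathcal F_{t-1}$-measurable. With $K_h$ the law of $h\xi_0$, put

$$
\mu=N^{-1}\sum_t\delta_{e_t}\star K_h,\qquad f_t=f(\cdot-d_t)\star K_h,\qquad\bar f=N^{-1}\sum_tf_t .
$$

For $a=\hat a$, the bootstrap innovation law is a translate of $\mu$. Translation does not affect mixing coefficients, so from now on we take $\varepsilon_t^*\sim\mu$.

Let $\ell=n^{-1/12}$ and $R=n^{1/4}$. Let $q$ be the probability density proportional to

$$
\sup_{|y'|\le2R}\bar f(y')e^{-|y-y'|/\ell}+\frac{\ell}{2R}e^{-|y|/R}. \tag{5.3}
$$

It satisfies (4.1). The bins and $\chi^2$ are as in Section 4, and $n^{-7/12}/\log n\le b\le\ell$.

**Lemma 5.3.** *For $a=\hat a$, the following hold with high probability.*

(i) *$\max_t|e_t|\le R/2$, $\max_t|d_t|\le R/2$, $\|q-\bar f\|_1\le C\ell$, $q(y)\le Ce^{-|y|/R}$, and $\mu(B)\le Cq(B)$ for every bin. This includes the case $h=0$.*

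(ii) *If $h>0$, then $\sup_s\chi^2(s)\le C(\ell+\lambda_n)$ and $\sup_{|s|\le n^2}\chi^2(s)\le C\ell$.*

**Proof.** The fourth moments give $\max_{1\le t\le n}(|X_t|+|\varepsilon_t|)=o_P(R)$. This proves the bounds on $e_t$ and $d_t$, and hence $\bar f(\{|y|\ge R\})\le C/R$.

The supremum in (5.3) is at least $\bar f(y)$ on $[-2R,2R]$. Everywhere it is at most $\bar f(y)+\int e^{-|y-v|/\ell}|d\bar f|(v)$, where $|d\bar f|$ is the variation measure of the function $\bar f$ and has mass at most $V$. It is also at most $Ve^2e^{-|y|/R}$. So the normalizing constant is $1+O(\ell)$, and the bounds on $q$ and $\|q-\bar f\|_1$ follow.

Now fix $a\in\mathcal A$ and a complex function $w$ with $|w|\le1$. The variable $\omega_t=\operatorname{Re}\int w\,d(\delta_{e_t}\star K_h)$ has conditional mean $\operatorname{Re}\int wf_t$ and conditional second moment at most $\int|w|^2f_t$. Since $e^{y}\le1+y+y^2$ for $|y|\le1$, the products of

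$$
\exp\Big\{\tfrac14\Big(\omega_t-\operatorname{Re}\int wf_t\Big)-\tfrac1{16}\int|w|^2f_t\Big\}
$$

form a supermartingale. Apply Markov's inequality at time $m$, and bound the last $p+1$ terms trivially. Outside an event in $\mathcal F_m$ of probability at most $e^{-x}$,

$$
\operatorname{Re}\int w\,d(\mu-\bar f)\le\frac14\int|w|^2\bar f+\frac{4x+2p+2}{N}. \tag{5.4}
$$

Let $\mathcal B$ be the set of bins meeting $[-R,R]$. There are $M\le Cn^{5/6}\log n$ of them. We apply (5.4) to two families:

- $w=1_B$ for $B\in\mathcal B$, with $x=2x_n$;
- $w(y)=e^{isy}\sum_{B\in\mathcal B}w_B1_B(y)$, where $s\in n^{-2}\mathbb Z$ and each $w_B$ lies in an $n^{-1}$-net of the unit disc having at most $n^3$ points, with $x=2x_n+3M\log n+2\log(2+n^2|s|)$.

The exceptional events have total probability at most $(M+2)e^{-2x_n}\le e^{-x_n}$. By Lemma 5.2, with high probability all these inequalities hold at $a=\hat a$.

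For $B\in\mathcal B$ we have $\bar f(B)\le2q(B)$ and $q(B)\ge c\ell b/R\ge cn^{-11/12}/\log n\ge x_n/n$. The first family therefore gives $\mu(B)\le Cq(B)$. A bin outside $\mathcal B$, at distance $y\ge R$ from zero, has $\mu(B)\le Ce^{-y/2}\le q(B)$ by (B4). This proves (i).

The bins outside $\mathcal B$ contribute at most $4q(\{|y|\ge R\})\le C\ell$ to $\chi^2(s)$. By approximation, the second family gives, for all real $s$ and all $|w_B|\le1$,

$$
\operatorname{Re}\int w\,d(\mu-\bar f)\le\frac14\int|w|^2\bar f+C\{\ell+n^{-1}\log(2+|s|)\}.
$$

Let $\Delta_B=\int_Be^{isy}(\mu-\bar f)(dy)$ and choose $w_B=\overline{\Delta_B}/\{\mu(B)+\bar f(B)\}$, with $0/0=0$. The left side becomes $\sum_{\mathcal B}|\Delta_B|^2/\{\mu(B)+\bar f(B)\}$, and $\int|w|^2\bar f$ is at most this sum. Hence

$$
\sum_{B\in\mathcal B}|\Delta_B|^2/q(B)\le C\{\ell+n^{-1}\log(2+|s|)\}.
$$

Moreover, $\sum_{\mathcal B}(\int_B|\bar f-q|)^2/q(B)\le3\|\bar f-q\|_1\le C\ell$. This proves (ii) for $|s|\le n^2/h$.

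For larger $|s|$, integration by parts gives $|\int_Be^{isy}(\mu-q)(dy)|\le C/(h|s|)\le Cn^{-2}$. The bins in $\mathcal B$ then contribute at most $CMn^{-3}\le\ell$. □

### 5.2. Proofs of Theorem 3.1 and Corollary 3.2

We work on the events of Lemmas 5.1 and 5.3, with $a=\hat a$ and $P,Q,\pi$ as in Section 4. Let $L=\lceil C_1p\log n\rceil$, where $C_1$ is a large constant. Write $E_\pi$ for the operator $g\mapsto\int g\,d\pi$.

**Lemma 5.4.** *We have $\|Q^L-E_\pi\|\le Cn^{-2}$ and $\|Q^L(x,\cdot)-\pi\|_1\le Cn^{-3}(|x|+n)$ for all $x\in\mathbb R^p$.*

**Proof.** Drive two chains, started at $x$ and $x'$, by the same innovations. Their difference at time $t$ is $\sum_{s=1}^p\tilde\psi_{t-s}c_s$, where $|c_s|\le C|x-x'|$. By (5.1), this is at most $n^{-5}|x-x'|$ for $t>L-2p$.

Given the first $L-p$ innovations, the density of $S_L$ is a product of $p$ values of $q$. So (4.1) shows that the transition density satisfies

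$$
Q^L(x,y)\le\exp(n^{-3}|x-x'|)\,Q^L(x',y).
$$

Under $\pi$, $|S_0|$ is bounded by a weighted sum of absolute innovations with total weight at most $Cp$. Since $\int e^{|y|/(2R)}q(y)dy\le CR$, Jensen's inequality gives $\int e^{|x|/n}d\pi\le2$. Integrating the last display, and its reverse, over $x'\sim\pi$ yields

$$
|\log\{Q^L(x,y)/\pi(y)\}|\le n^{-3}(|x|+n).
$$

This implies the second assertion. It also gives $|Q^L(x,y)/\pi(y)-1|\le Cn^{-2}e^{|x|/(2n)}$, which implies the first. □

The next lemma concerns the true process and uses the translation argument of Gorodetskii (1977) and Pham and Tran (1985).

**Lemma 5.5.** *We have $\alpha(k)\le\beta(k)\le C\sum_{j\ge k}j|\psi_j|$. Moreover, $\alpha(k)$ and $\beta(k)$ are within $C\tau_p$ of the corresponding coefficients between $S_0$ and $S_{k+p-1}$.*

**Proof.** By (B2), adding constants $c_t$ to the innovations changes their joint law by at most $V\sum|c_t|$.

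Let $U_t=\sum_{j\ge t}\psi_j\varepsilon_{t-j}$ for $t\ge k$, and $U_t=0$ otherwise. Given $\mathcal F_0$, the sequence $\{X_t\}_{t\ge k}$ is obtained from the process with zero past by adding $c_t=\sum_j\phi_jU_{t-j}$ to $\varepsilon_t$. Since $E\sum|c_t|\le C\sum_{j\ge k}j|\psi_j|$, the first assertion follows.

Next, $\{X_t\}_{t\ge1}$ is a fixed function of $\{\varepsilon_t-\sum_{j\ge t}\phi_jX_{t-j}\}_{t\ge1}$. Deleting the terms with $j\ge t+p$ changes its conditional law by at most $C\tau_p$ in mean. So its conditional laws given $\mathcal F_0$ and given $S_0$ are within $C\tau_p$ in mean.

Use this at times $0$ and $k+p-1$. The joint law of past and future is then within $C\tau_p$ of a law under which past, $S_0$, $S_{k+p-1}$, future is a Markov chain, with the law of the middle pair unchanged. Under that law, both coefficients equal those of the middle pair. □

**Proof of Theorem 3.1.** By Lemma 5.3(ii), $\theta^2\le C(\ell+\lambda_n)$ and $\eta^2\le C\ell+2\theta^2/(bn^2)\le C\ell$. Proposition 4.1 and Lemma 5.4 give

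$$
\max_{j\le L}\|P^j-Q^j\|\le C\delta_n,\qquad\|P^L-E_\pi\|\le C\delta_n .
$$

The adjoint $T$ of $P^L$ preserves probability densities with respect to $\pi$, and contracts functions of mean zero by the factor $C\delta_n\le1/2$. So $T^i1$ converges to a density $F$ with $\|F-1\|\le C\delta_n$. A stable autoregression converges weakly to its stationary law from any initial law. Hence the stationary law of the bootstrap state is $\pi^*=F\pi$, and

$$
\|\pi^*-\pi\|_1\le C\delta_n. \tag{5.5}
$$

By the Markov property, with $j=k+p-1$,

$$
\alpha^*(k)=\sup_{0\le g_1,g_2\le1}\Big|\Big\langle F\Big(g_1-\int g_1\,d\pi^*\Big),P^jg_2\Big\rangle\Big| .
$$

The first function has $\pi$-mean zero and norm at most 2. Applying $T$ to it $\lfloor k/L\rfloor$ times proves the second assertion of the theorem. For $k\le p+1$, the same formula shows that $\alpha^*(k)$ is within $C\delta_n$ of the coefficient of the autoregression with innovation density $q$. That coefficient is determined by the law of $3p$ consecutive values, which we now compare with the true law.

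Let $X'$ be the stationary autoregression with coefficients $\hat a$ and innovation density $\bar f$, and let $\pi'$ be the law of its state. Since $\int|x|d\pi'\le n$, Lemma 5.4 gives

$$
\|\pi'-\pi\|_1\le L\|\bar f-q\|_1+\|\pi'Q^L-\pi\|_1\le CL\ell\le C\delta_n. \tag{5.6}
$$

The laws of $3p$ consecutive values of these two autoregressions are therefore within $C\delta_n$.

The density $\bar f$ is that of $\varepsilon_0+d+h\xi_0$, with independent summands and $d$ drawn uniformly from the $d_t$. Since $d_t=\sum_{j\ge1}(\hat a_j-\phi_j)X_{t-j}$, (5.1) gives

$$
w_n:=N^{-1}\sum_t|d_t|+hE|\xi_0|=O_P(r_n/p).
$$

Hence $\|\bar f-f\|_1\le Vw_n$. Given the data, this representation also couples $X'$ with a fresh copy $X$ of the true process so that $E|X_0'-X_0|\le C(w_n+\|\tilde\psi-\psi\|_1)$.

Condition on both pasts up to time zero, and exchange the next $3p$ transition densities one at a time. The laws of $(X'_1,\dots,X'_{3p})$ and $(X_1,\dots,X_{3p})$ differ by at most

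$$
3p\{\|\bar f-f\|_1+V\|\hat a-\phi\|_1E|X_0|+V\|\hat a\|_1E|X_0'-X_0|\}=O_P(r_n). \tag{5.7}
$$

With Lemma 5.5, this proves the first assertion for $k\le p+1$. For larger $k$, use monotonicity in $k$ and $\alpha(p+1)\le C\tau_p$. □

**Proof of Corollary 3.2.** Here $\delta_n+r_n=O(n^{-c'})$ for some $c'>0$, and $\alpha(k)$ decays exponentially by Lemma 5.5. For a small fixed $\kappa>0$, $\Phi$ has no zeros in $|z|\le1+\kappa$, and by (5.1), $\sum_j|a_j-\phi_j|(1+\kappa)^j\to0$ uniformly over $\mathcal A$. Thus $|\tilde\psi_j|\le C(1+\kappa)^{-j}$, and the preceding proofs work with $L=O(\log n)$.

With high probability, therefore, $\alpha^*(k)\le\alpha(k)+n^{-c'/2}$ and $\alpha^*(k)\le n^{-(c'/2)\lfloor k/L\rfloor}$ for all $k$. Use the first bound for $k<L$ and the second for $k\ge L$. □

### 5.3. Proof of Theorem 3.2

Again $a=\hat a$. Write $\varepsilon_t^*=e_t^*+h\xi_t$, where $e_t^*$ is drawn uniformly from $e_{p+1},\dots,e_n$. The variable

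$$
W=\sum_{j=0}^{p-1}a_jX^*_{k+p-1-j}=\varepsilon^*_{k+p-1}-a_pX^*_{k-1}
$$

is a function of $\{X_t^*\}_{t\ge k}$. We have $W=U+Z$, where

$$
U=-a_p\sum_{j\ge k-1}\tilde\psi_j\varepsilon^*_{k-1-j},\qquad Z=\varepsilon^*_{k+p-1}-a_p\sum_{j=0}^{k-2}\tilde\psi_j\varepsilon^*_{k-1-j}.
$$

Here $U$ is a function of $\{X_t^*\}_{t\le0}$. The variable $Z$ is independent of $U$ and combines $k$ innovations with bounded coefficients. Put $H(s)=|E^*e^{2\pi isU}|^2$. We seek frequencies at which $Z$ is concentrated modulo one while $U$ is spread out.

**Lemma 5.6.** *With high probability, for all $k\ge1$, $T\ge n^{2k+14}$ and integers $j\ne0$,*

$$
\int_{-T}^TH(js)\,ds\le CT^{1-1/78}.
$$

**Proof.** By Lemma 5.3(i) with bandwidth zero, $|e_t^*|\le R/2$, and $e_t^*$ falls in any interval of length $1/n$ with probability at most $C\ell\le n^{-1/13}$.

Let $M_j=\max_{j\le i<j+p}|\tilde\psi_i|$. The recursion $\sum_{i=0}^pa_i\tilde\psi_{j+p-i}=0$ and the lower bound on $|a_p|$ give $M_{j+1}\ge M_j/n$. Also $M_0\ge1$ and $M_j\to0$. So for each $i\ge1$ there is $j_i\ge k$ with

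$$
n^{-k-3i-1}<|\tilde\psi_{j_i}|\le n^{-k-3i}.
$$

Condition on everything except the $d$ residuals multiplying $\tilde\psi_{j_1},\dots,\tilde\psi_{j_d}$. Suppose that $U$ lies in a given interval of length $n^{-k-3d-4}$. Once the first $i-1$ of these residuals are known, the $i$th is confined to an interval of length at most $3Rn^{-2}\le1/n$. This event therefore has probability at most $n^{-d/13}$.

Take $d=\lfloor(\log_nT-k-4)/3\rfloor\ge(\log_nT)/6$. Then $U$ falls in any interval of length $1/T$ with probability at most $T^{-1/78}$. With $U'$ an independent copy of $U$, Fejér's kernel gives

$$
\int_{-T}^TH(s)\,ds\le CT\,E^*\min\{1,(T|U-U'|)^{-2}\}\le CT^{1-1/78}.
$$

For general $j$, apply this with $|j|T$ in place of $T$. □

**Proof of (i).** Let $k=1$, so that $Z=\varepsilon_p^*$. The covariance inequality for bounded variables, applied to $e^{2\pi isW}$ and $e^{2\pi isU}$, gives

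$$
16\alpha^*(1)\ge|E^*e^{2\pi isZ}|\,\{1-H(s)\}. \tag{5.8}
$$

Put $\lambda=\min(1,\lambda_n)$, $T=e^{n\lambda/2}$ and $u=\lambda^{1/2}/20$. Then $e^{nu^2/2}=T^{1/400}$, $T\ge e^{\sqrt n/2}$ and $hT\to0$. For fixed $a\in\mathcal A$, consider the Riesz product

$$
\Lambda(s)=\prod_{t=p+1}^m\{1+u\cos(2\pi se_t)\},\qquad T\le s\le2T .
$$

By (B2), $|E[\cos(2\pi se_t)\mid\mathcal F_{t-1}]|\le V/|s|$ for all $s\neq0$. Successive conditioning gives $E\Lambda(s)=1+O(n/T)$ and $E\Lambda(s)\Lambda(s')\le2T^{1/400}$. If $|s-s'|\ge T^{1/2}$, it gives the sharper bound $E\Lambda(s)\Lambda(s')\le1+O(nT^{-1/2})$.

Write $\operatorname{av}$ for the average over $[T,2T]$. It follows that $E(\operatorname{av}\Lambda-1)^2\le T^{-1/4}$. So, outside an event in $\mathcal F_m$ of probability at most $6T^{-1/400}\le e^{-x_n}$,

$$
\operatorname{av}\Lambda\ge\tfrac12,\qquad\operatorname{av}\Lambda^2\le T^{1/200}.
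$$

By Lemma 5.2, these bounds hold at $a=\hat a$ with high probability. By the Cauchy–Schwarz inequality, $\{\Lambda\ge1/4\}$ then has measure at least $T^{1-1/200}/16$. By Lemma 5.6, this set contains a point $s$ with $H(s)\le1/2$ and $H(2s)\le1/2$.

Let $\Sigma(s)=\sum_{t=p+1}^m\cos(2\pi se_t)$. Since $\log(1+y)\le y-y^2/4$ for $|y|\le1/2$,

$$
-\log4\le u\Sigma(s)-\tfrac18u^2\{m-p+\Sigma(2s)\}.
$$

As $nu^2\to\infty$, one of $|\Sigma(s)|$ and $|\Sigma(2s)|$ is at least $uN/9$. The last $p+1$ residuals contribute only $o(uN)$, and the characteristic function of $h\xi_0$ at these two frequencies tends to one. Thus (5.8), at $s$ or at $2s$, gives $16\alpha^*(1)\ge u/20$. □

**Proof of (ii).** Let $g$ be the 1-periodic indicator of $[0,1/2)$, and let $|y|_{\mathbb T}$ be the distance from $y$ to $\mathbb Z$. Summing over all odd integers, we have $\sum_{j\text{ odd}}(\pi j)^{-2}\cos(2\pi jy)=\frac14-|y|_{\mathbb T}$. Parseval's identity gives, for every $s$,

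$$
\begin{aligned}
\alpha^*(k)&\ge\int_0^1\operatorname{cov}^*\{g(sU-v),g(sW-v)\}\,dv\\
&=\sum_{j\text{ odd}}\frac{E^*\cos(2\pi jsZ)\{1-H(js)\}}{\pi^2j^2}
\ \ge\ \frac14-E^*|sZ|_{\mathbb T}-\sum_{j\text{ odd}}\frac{H(js)}{\pi^2j^2}.
\end{aligned} \tag{5.9}
$$

Let $T\ge n^{2k+14}$, and let $v_1,\dots,v_{kN}$ be the products of a coefficient of $Z$ and a residual. We use Dirichlet's box principle. Divide the $kN$-dimensional torus into cubes of side $1/J$, where $J=\lfloor T^{1/(160kn)}\rfloor$. For a set of $s\in[0,T]$ of measure at least $T^{1-1/160}$, the point $(sv_i)_i$ lies in one and the same cube. Subtracting one element of this set gives a subset of $[-T,T]$ of the same measure on which $\max_i|sv_i|_{\mathbb T}\le1/J$.

By Lemma 5.6, this subset contains an $s$ for which the last sum in (5.9) is at most $CT^{1/160-1/78}\le CT^{-1/160}$. For this $s$ we also have $E^*|sZ|_{\mathbb T}\le k/J+CkTh$. Hence

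$$
\alpha^*(k)\ge\tfrac14-CkT^{-1/(160kn)}-CkTh .
$$

If $1\le T<n^{2k+14}$, this inequality is trivial, because then $T^{-1/(160kn)}\ge1/2$. Take $T=h^{-1/2}$ if $h>0$, and let $T\to\infty$ if $h=0$. □

### 5.4. Proof of Theorem 3.3

**Proof of (i).** Let $k=\lfloor cp/2\rfloor$. With bootstrap probability $1-O(p/n)$, we have $|\xi_t|\le\log n$ for $1\le t\le2p$. On this event, $S^*_{k+p-1}$ lies in a union of $N^{k+p-1}$ cubes of side $Ch\log n$, whose positions are determined by $S_0^*$.

By (4.3), $\pi$ has density at most $C^p$. By (5.5), every such union therefore has $\pi^*$-measure at most

$$
n^{k+p}(Ch\log n)^p+C\delta_n\le(Cn^{-c/2}\log n)^p+C\delta_n\to0 .
$$

The event that the second state lies in the union determined by the first thus has probability tending to one under the joint law, and to zero under the product law. □

**Proof of (ii).** Cover $[-n^{c/4},n^{c/4}]$ by $M'\le Cn^{1-c/2}$ disjoint intervals $I$ of length $hn^{-c/4}$. Apply (5.4), with $x=x_n+M'$, to the $2^{M'}$ functions $w=n^{-c/4}\sum_I\pm1_I$. By Lemma 5.2, with high probability,

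$$
\sum_I|\mu(I)-\bar f(I)|\le Cn^{-c/4}.
$$

Both densities have total variation at most $V/h$. On the union of the intervals, each is therefore within $Vn^{-c/4}$ in $L^1$ of its averages over the intervals. The mass of $\bar f$ outside this union is $O_P(n^{-c/4})$, and hence so is that of $\mu$. Thus $\|\mu-\bar f\|_1=O_P(n^{-c/4})=o_P(1/p)$.

Together with (5.5)–(5.7), this shows that the variation distance between the bootstrap and true laws of $3p$ consecutive values tends to zero in probability. The Markov property and Lemma 5.5 give the assertion for $k\le p+1$. Monotonicity and $\beta(p+1)\le C\tau_p$ give it for larger $k$. □
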